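# On the Learnability of Decision Trees in Auto-Regressive Language Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive Decision Trees (ARDTs) can simulate automata, Turing machines and circuits, but these results do not say whether an ARDT can be learned from data. We prove that it can, in the sense of smoothed analysis. Take any ARDT whose next-token probabilities are bounded away from zero, and perturb its leaf distributions by an inverse-polynomial amount. From documents generated by this model, our algorithm finds in polynomial time an ARDT of at most the same size that generates almost the same distribution. The tree may have any shape and any depth, the vocabulary may be binary, and the text need not mix. The learner makes no queries to the model. For logarithmic depth it recovers the leaves exactly, so its predictions are accurate on every prompt. The main difficulty is that the same parameters generate both the contexts and their labels. We show that dependence of this kind can cancel the benefit of smoothing, and we overcome it by censoring documents at leaves that have not yet been learned.

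## 1 Introduction

Decision trees are among the oldest statistical language models (Bahl et al., 1989), and they remain attractive because they are fast to evaluate and easy to inspect. Gan et al. (2024) showed that they are also expressive. A tree applied auto-regressively to a sliding window can carry out general computations through a chain of thought. Their theorems concern representation, and they leave open whether such trees can be learned.

There are reasons for pessimism. The standard algorithm for learning a tree with $s$ leaves over $L$ features takes time $L^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989), and an ARDT can hide a noisy parity. Smoothed analysis asks whether such examples survive a small perturbation. Kalai and Teng (2008) showed that they do not when the features are independent. In a language model, however, the features are earlier outputs of the unknown tree. They can be strongly dependent, and their distribution changes with the parameters being perturbed.

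We show that the auto-regressive structure also supplies a way around this difficulty. A learner that has learned to predict the earlier tokens can compute its own prediction errors on them. Products of these errors behave like a Fourier basis, however dependent the text is, and they reveal the leaves that the model uses next.

The paper makes three contributions:

- We give a polynomial-time algorithm that learns every smoothed ARDT with probabilities bounded away from zero from its own text. It returns a tree no larger than the target (Theorem 3).
- For logarithmic depth, we recover the tree's partition of contexts exactly (Corollary 4). We also learn smoothed Bayesian networks with a known variable order and decision-tree conditionals, with no bound on the number of parents (Corollary 5).
- We prove a quasi-polynomial statistical query lower bound that applies without smoothing, and also with smoothing when the contexts may depend arbitrarily on the perturbation (Theorem 6).

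## 2 Related Work

**Decision Trees for Language.** Meek et al. (2002) studied ARDTs for time series, and Gan et al. (2024) developed their representation theory. Ron et al. (1996) gave a polynomial-time learner for variable-memory Markov models. Their trees read the most recent token, then the one before it, and so on. An ARDT can read any positions in any order, and finding those positions is the computational problem. Algorithms for hidden Markov models (Mossel and Roch, 2005) depend on the number of states, which here can be exponential in the context length.

**Learning Theory for Decision Trees.** Distribution-free learning of trees in polynomial time is impossible under subexponential LWE assumptions (Vardi, 2026). Polynomial-time algorithms from random examples are known for random trees of logarithmic depth under the uniform distribution (Jackson and Servedio, 2005), and for all trees under smoothed product distributions (Kalai and Teng, 2008). They are also known for juntas under smoothed product distributions (Brutzkus et al., 2020) and smoothed Markov random fields (Chandrasekaran and Klivans, 2025). In all of these works, the target does not generate its own inputs.

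Our search for candidate leaves follows the feature-growing procedure of Kalai and Teng. Our test functions are an unnormalized version of the Bayesian-network Fourier basis of Heidari and Khardon (2025), who use it with membership queries to learn under restricted networks. The separation between known and unknown leaves is inspired by the known-state method in reinforcement learning (Kearns and Singh, 2002).

**Learning Auto-Regressive Models.** Malach (2024) and Joshi et al. (2025) show that chain-of-thought data permits efficient learning when the next-token class can be fitted efficiently. Hanneke et al. (2026) study the sample complexity of this setting. Decision trees lack the required fitting algorithm. Bayesian networks with tree conditionals have long been fitted heuristically (Friedman and Goldszmidt, 1996). Polynomial-time guarantees for structure learning use bounded degree or further conditions on the distribution (Abbeel et al., 2006; Gao and Aragam, 2021).

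## 3 Theory

Section 3.1 defines the model, and Section 3.2 states the learning theorem and explains its proof. Section 3.3 derives two consequences. Section 3.4 proves the lower bound.

**Comment 1.** Our results concern a single sliding-window tree, as in the theoretical part of Gan et al. (2024). Documents are observed from their first token. The degree of our polynomial bounds is large, and depends on the lower bound $\delta$ on the probabilities.

### 3.1 Setting

Let $\Sigma$ be an alphabet of size $q\ge2$. A token is a string of $d$ symbols, so the vocabulary is $\mathbb D=\Sigma^d$. The padding token consists of $d$ copies of a symbol $\bot\notin\Sigma$.

The *window* of a prefix $x\in\mathbb D^t$ consists of its last $L$ tokens, padded on the left when $t<L$. The most recent token has *lag* 1. A *site* $j=(i,c)\in[L]\times[d]$ refers to symbol $c$ of the token at lag $i$, and we denote this symbol by $x[j]$.

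Each internal node of a tree $\mathcal T$ asks whether $x[j]\in A$, for some site $j$ and set $A\subseteq\Sigma\cup\{\bot\}$. With $d=1$, this includes threshold splits on an arbitrary real embedding. With $q=2$, it includes splits on binary token codes for a large vocabulary. We write $\mathcal T(x)$ for the leaf reached by $x$.

Each leaf $\ell$ carries a distribution $P_\ell$ on $\mathbb D$. The ARDT starts with the empty prefix and repeatedly appends a token drawn from $P_{\mathcal T(x)}$. The same tree and leaf distributions are used at every step. Let $\mu_t$ be the law of the first $t$ tokens. A *document* is a sample from $\mu_N$.

A distribution on $\mathbb D$ is *$\delta$-bounded* if each symbol takes each value with probability at least $\delta$, conditionally on the preceding symbols of the token. In particular, $q\le1/\delta$.

> **Definition 2.** Fix a known set of tokens $\mathbb D_0\subset\mathbb D$. A *$(\delta,\sigma)$-smoothed ARDT* consists of an arbitrary fixed tree and independent random $\delta$-bounded distributions $P_\ell$, such that each number $\theta_\ell=P_\ell(\mathbb D_0)$ has a probability density bounded by $1/\sigma$.

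This is the bounded-density form of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). For a binary vocabulary, an adversary may choose the tree and leaf probabilities in $[2\delta,1-2\delta]$, after which each probability receives uniform noise in $[-\sigma/2,\sigma/2]$, with $\sigma\le2\delta$. The perturbation is drawn once and shared by all documents.

### 3.2 Learning from Generated Text

> **Theorem 3.** Fix $\delta>0$. There is an algorithm that, given independent documents of length $N$ from a $(\delta,\sigma)$-smoothed ARDT with at most $s$ leaves and context length $L$, runs in time
> $$\operatorname{poly}\bigl(s,L,N,|\mathbb D|,1/\sigma,1/\varepsilon,1/\rho\bigr)$$
> and, with probability at least $1-\rho$, outputs an ARDT with at most $s$ leaves and context length $L$ whose document law $\widehat\mu_N$ satisfies
> $$d_{\mathrm{TV}}(\widehat\mu_N,\mu_N)\le\varepsilon.$$
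> The probability is over the perturbation, the documents and the algorithm. The degree of the polynomial depends only on $\delta$.

The learner is given the numerical parameters, with $\varepsilon,\rho\in(0,1)$. If the target uses threshold splits of a known embedding, the output can be required to do the same. The full proof is in Appendix A. It has three ingredients.

**Products of prediction errors.** For a conjunction $C$ of conditions $x[j]\in A$, let $\chi_C$ be the product of the errors
$$\mathbf 1[x[j]\in A]-\Pr\bigl(x[j]\in A\mid\text{all earlier symbols}\bigr).$$
These functions satisfy a Bessel inequality, so only polynomially many short conjunctions can correlate noticeably with the next token. Moreover, $\chi_C$ is positive wherever $C$ holds. If $C$ is part of the description of a leaf, the correlation therefore depends on that leaf's value with a positive coefficient. Provided that this value is still random, the correlation is unlikely to be small, and the leaf can be found one condition at a time.

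**Censoring.** Two things obstruct this argument. A leaf's value may already have influenced the context. Also, computing $\chi_C$ requires the probabilities of earlier tokens, including those produced by leaves too rare to learn. Tolerating errors at such leaves would demand greater accuracy at each earlier position, and this loss would compound over the document.

We resolve both problems by discarding the rest of a document as soon as it reaches a leaf of small surviving mass. The law of the surviving prefixes involves only leaves that have been learned. All their prediction errors can be computed, and the values of all other leaves remain independent of this law.

**Exact identification.** Censoring must be exact, or its errors would compound in turn. The surviving documents may not show the full boundary of a new leaf, but they determine its value. We use that value to locate the leaf in the uncensored documents, at the first position where it can be reached. There the value distinguishes the leaf from every competing candidate. We then follow its boundary forward as tokens replace the padding.

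### 3.3 Recovering Trees and Bayesian Networks

Accuracy on typical documents need not imply accuracy on a chosen prompt. For shallow trees we obtain both.

> **Corollary 4.** Suppose that the target in Theorem 3 has depth at most $D$ and that $N>L$. In time polynomial in $2^D$ and the parameters of Theorem 3, with probability at least $1-\rho$, we obtain a tree that partitions all prefixes exactly as the target does. On every prefix, its next-token distribution is within $\varepsilon$ of the target's in total variation.

The proof is at the end of Appendix A. For an application, take a deterministic ARDT of logarithmic depth that performs a chain-of-thought computation. Sample it with noise satisfying Definition 2, so that the intended token at each leaf remains the most likely one by an inverse-polynomial margin. Greedy decoding of the learned tree then reproduces the noiseless computation on every prompt and for any number of steps. This holds even if no training document contains an error-free computation.

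> **Corollary 5.** Consider a Bayesian network on $N$ variables with a known topological order. Suppose that its conditional distributions are decision trees with $s$ leaves in total, smoothed as in Definition 2. For fixed $\delta$, its joint distribution can be learned in total variation in polynomial time.

*Proof.* Take $L=N$. A chain of tests for padding determines the current position. At the end of each branch, attach the tree for the corresponding variable. This is a smoothed ARDT with $s$ leaves and the same joint law, so Theorem 3 applies. ∎

### 3.4 Limits of Smoothing

A statistical query of tolerance $\omega$ returns the expectation of a $[-1,1]$-valued function of a sample, with an adversarial error of at most $\omega$ (Kearns, 1998). The algorithm of Theorem 3 uses its data only through polynomially many such queries, of inverse-polynomial tolerance. We now show that perturbed leaves and bounded probabilities alone would not suffice for such an algorithm.

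Let $\mathbb D=\{\pm1\}$ and $1\le D\le L$. Consider the complete tree that reads a set $I$ of $D$ lags and emits a token $y$ with mean $g(x_I)$, where
$$g(z)=\tfrac12\operatorname{par}(z)+\xi(z),\qquad \operatorname{par}(z)=\prod_{i=1}^Dz_i,\qquad \|\xi\|_\infty\le2^{-D}/8.$$

> **Theorem 6.** For every such $\xi$ there are distributions $\lambda_I$ on prompts of length $L$, in which each token takes each value with conditional probability at least $1/4$, with the following property. Let $I$ be uniformly random. An algorithm making $Q$ statistical queries of tolerance $\omega\le1/10$ about a prompt and its next token finds a $[-1,1]$-valued predictor $\widehat g$ with $\mathbb E|\widehat g(x)-g(x_I)|\le1/8$ with probability at most
> $$4(Q+1)(D/L)^{D/3}/\omega^2.$$
> When $\xi=0$, the prompts are uniform.

*Proof.* Let $r=\lfloor D/3\rfloor$, and let $\Pi$ project functions on $\{\pm1\}^D$ onto Fourier degree at most $r$. We have $\|\Pi\phi\|_\infty\le2^D\|\phi\|_\infty$. Hence
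$$h\mapsto-2\operatorname{par}\cdot\,\Pi\bigl((1+h)\xi\bigr)$$
maps the ball $\|h\|_\infty\le1/2$ into itself and contracts distances by a factor of at least four. Let $h$ be its fixed point. All characters of $h$ have degree at least $D-r>r$. Also,
$$(1+h)g=\tfrac12\operatorname{par}+(\mathrm{Id}-\Pi)\bigl((1+h)\xi\bigr).$$
Thus $\Pi h=0$ and $\Pi((1+h)g)=0$.

Give $\lambda_I$ density $1+h(x_I)$ with respect to the uniform distribution. This density lies in $[1/2,3/2]$, which gives the bound $1/4$. It equals 1 when $\xi=0$. The pair $(x,y)$ has density $1+\Delta$, where $\Delta=h+y(1+h)g$. We have $|\Delta|\le2$, and each character of $\Delta$ involves more than $r$ prompt coordinates, all in $I$.

We finish with the usual Fourier argument (Blum et al., 1994). A fixed set of more than $r$ coordinates lies in $I$ with probability at most $(D/L)^{D/3}$. For any query $\phi$, Cauchy–Schwarz and Parseval therefore give
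$$\mathbb E_I\bigl(\mathbb E_{\mathrm{unif}}[\phi\Delta]\bigr)^2\le4(D/L)^{D/3}.$$
By Markov's inequality, the uniform expectation of $\phi$ is a valid answer for all but a fraction $4(D/L)^{D/3}/\omega^2$ of the sets $I$. The oracle gives this answer whenever it is valid.

Fix the algorithm's randomness, and consider the run in which all answers are uniform expectations. Apply the bound to its $Q$ queries and to the additional function $y\widehat g(x)$. This last function has uniform expectation zero. If the algorithm succeeds, its true expectation is at least $(7/16)^2-(9/16)/8>1/10$, because $7/16\le|g|\le9/16$. A union bound completes the proof. ∎

Take $D=\lfloor\log_2L\rfloor$. For $\xi=0$, one padding test lets the tree generate the uniform prompt itself. So without smoothing, statistical query learning of ARDTs with $O(L)$ leaves requires $Q/\omega^2=L^{\Omega(\log L)}$. For general $\xi$, the theorem shows that contexts adapted to the perturbation can cancel smoothing of order $1/L$. The censoring argument shows that a tree cannot do this through its own documents.

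## 4 Discussion

The representation theorems of Gan et al. (2024) show that tree language models can express complex computations. Theorem 3 adds that, with bounded sampling noise and slightly perturbed leaves, they can be learned efficiently from ordinary text. The learned model is itself a tree of at most the original size.

Three questions remain. The first is whether the running time can be polynomial in $1/\delta$, which would cover nearly deterministic text. The second is whether one long stationary text can replace documents observed from their start. The third is whether a similar guarantee holds for the ensembles over averaged embeddings used in the experiments of Gan et al.

## A Additional Proofs

Throughout, *time $t$* is the moment when $t$ tokens have been written, for $0\le t<N$.

### A.1 Terms and Leaves

A *literal* at time $t$ is a condition $x[j]\in A$, where $j$ has lag at most $t$ and $\emptyset\ne A\subsetneq\Sigma$. A *term* is a conjunction of literals at distinct sites. We identify it with the set of prefixes in $\mathbb D^t$ that satisfy it, and inclusions between terms refer to these sets. We write $|C|$ for the number of literals of $C$, and $C|_u$ for the term at time $u$ obtained by keeping the literals of lag at most $u$.

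Given all earlier symbols, a literal holds with probability in $[\delta,1-\delta]$. Successive conditioning gives
$$\delta^{|C|}\le\mu_t(C)\le(1-\delta)^{|C|}.\tag{1}$$

A leaf is *live* at time $t$ if some prefix of length $t$ reaches it. We ignore leaves that are never live. The *birth time* $b_\ell$ is the first time at which $\ell$ is live. When the time is clear, we also use $\ell$ for the set of prefixes reaching it.

**Lemma 7.**

(a) The times at which $\ell$ is live form an interval. At each such time, the prefixes reaching $\ell$ form a term $C_t(\ell)$, and $C_u(\ell)=C_t(\ell)|_u$ for $b_\ell\le u\le t$.

(b) The law $\mu_t$ depends only on the distributions of leaves born before time $t$.

(c) Let $1\le t\le L$, and let $\ell$ be live at time $t-1$. A prefix of length $t$ that satisfies the literals of $C_{t-1}(\ell)$ reaches either $\ell$ or a leaf born at time $t$. Whether it reaches $\ell$ depends only on its token at lag $t$.

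*Proof.* The path to $\ell$ imposes one constraint $x[j]\in A_j$ at each site, possibly a trivial one. The leaf is live at time $t$ exactly when $A_j$ meets $\Sigma$ at all lags at most $t$, and contains $\bot$ at all larger lags. The first condition is preserved when $t$ decreases, and the second when $t$ increases. The literals of $C_t(\ell)$ are given by the proper subsets $A_j\cap\Sigma$ at lags at most $t$. This proves (a) and the last sentence of (c). Part (b) follows from the definition of generation.

For the rest of (c), delete the first token of the prefix. The shorter prefix reaches $\ell$, and the two windows differ only at lag $t$. If their paths separate, the longer prefix takes a branch at lag $t$ that $\bot$ does not take. No prefix of length less than $t$ takes that branch. ∎

For a term $C$ at time $t$, define
$$\chi_C(x)=\prod_{(j,A)\text{ in }C}\Bigl(\mathbf 1[x[j]\in A]-\Pr_{\mu_t}\bigl(x[j]\in A\mid\text{all earlier symbols of }x\bigr)\Bigr).$$
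Each factor lies in $[-1,1]$, and is at least $\delta$ when its literal holds. Thus
$$\chi_C(x)\ge\delta^{|C|}\qquad\text{for }x\in C.\tag{2}$$

**Lemma 8.** For every $g:\mathbb D^t\to\mathbb R$,
$$\sum_C2^{-q|C|}\bigl(\mathbb E_{\mu_t}[g\chi_C]\bigr)^2\le\mathbb E_{\mu_t}[g^2].$$

*Proof.* We prove this for any random string $(z_1,\dots,z_n)\in\Sigma^n$, allowing literals at all positions, by induction on $n$. The case $n=0$ is an equality. Put
$$g_0=\mathbb E[g\mid z_{<n}],\qquad e_A=\mathbf 1[z_n\in A]-\Pr(z_n\in A\mid z_{<n}),\qquad g_A=\mathbb E[(g-g_0)e_A\mid z_{<n}].$$
If $C$ does not involve position $n$, then $\mathbb E[g\chi_C]=\mathbb E[g_0\chi_C]$ and $\mathbb E[g\chi_Ce_A]=\mathbb E[g_A\chi_C]$. By induction, the sum is at most
$$\mathbb E[g_0^2]+2^{-q}\sum_A\mathbb E[g_A^2].$$
There are fewer than $2^q$ sets $A$, and Jensen's inequality gives $\mathbb E[g_A^2]\le\mathbb E[(g-g_0)^2]$. The sum is therefore at most $\mathbb E[g_0^2]+\mathbb E[(g-g_0)^2]=\mathbb E[g^2]$. ∎

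### A.2 The Censored Process

Set
$$\tau=\frac{\varepsilon}{4Ns},\qquad k=\left\lceil\frac1\delta\ln\frac2\tau\right\rceil.$$
By (1), a term of mass at least $\tau/2$ has at most $k$ literals. The learner draws independent thresholds $\tau_0,\dots,\tau_{N-1}$ uniformly from $[\tau,2\tau]$.

Starting with $W_0=1$, define the surviving measure, the *heavy* leaves and the next survival indicator by
$$\nu_t=W_t\mu_t,\qquad \mathcal H_t=\{\ell:\nu_t(\ell)\ge\tau_t\},$$
$$W_{t+1}(x_1,\dots,x_{t+1})=W_t(x_1,\dots,x_t)\,\mathbf 1[\mathcal T(x_1,\dots,x_t)\in\mathcal H_t].$$
The measure $\nu_t$ is not normalized. Each step removes mass at most $2s\tau$, so
$$\Pr_{\mu_N}(W_N=0)\le\varepsilon/2.\tag{3}$$

A leaf is *used* at time $t$ if it belongs to $\mathcal H_u$ for some $u<t$. Otherwise it is *fresh*. A fresh leaf is *visible* if $\nu_t(\ell)\ge\tau/2$. All these objects depend only on the model and the thresholds, and not on the learner's samples or decisions.

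Let the *history* $\mathcal G_t$ consist of $\tau_u$ and $\mathcal H_u$ for $u<t$, together with the distributions of the used leaves.

**Lemma 9.** The history $\mathcal G_t$ determines $\nu_t$ and the values of every $\chi_C$ on its support. Conditionally on $\mathcal G_t$, the distributions of the fresh leaves and the thresholds $\tau_t,\dots,\tau_{N-1}$ are independent and have their original laws.

*Proof.* Writing $\ell_u=\mathcal T(x_1,\dots,x_u)$, we have
$$\nu_t(x)=\prod_{u<t}\mathbf 1[\ell_u\in\mathcal H_u]\,P_{\ell_u}(x_{u+1}).$$
This involves only used leaves. When it is positive, so does every conditional probability in $\chi_C(x)$.

The second assertion follows by induction, and is immediate for $t=0$. Given $\mathcal G_t$, revealing $\tau_t$ determines $\mathcal H_t$ without examining any fresh distribution. We then reveal the distributions of the fresh leaves in this already determined set. This gives $\mathcal G_{t+1}$ and leaves the joint law of the remaining variables unchanged. ∎

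Let $f(x)=\theta_{\mathcal T(x)}$, and let $\pi_t$ be the restriction of $\nu_t$ to prefixes reaching fresh leaves. For a measure $\pi$, write $\pi[g]=\sum_x\pi(x)g(x)$. For a term $C$ and a literal $z$ with negation $\bar z$, define
$$\begin{aligned}
m_t(C)&=\mathbb E_{\mu_t}[f\mid C],\\
S_t(C)&=\pi_t[f\chi_C],\\
R_t(C,z)&=\pi_t(C\cap\bar z)\,\pi_t[f\mathbf 1_{C\cap z}]-\pi_t(C\cap z)\,\pi_t[f\mathbf 1_{C\cap\bar z}].
\end{aligned}$$
The mean $m_t$ uses the uncensored law. The score $S_t$ will find candidates, and $R_t$ will test whether a candidate mixes several leaves.

### A.3 Margins Provided by Smoothing

Define the following parameters, in order:
$$\gamma=\frac{\rho\sigma\tau\delta^k}{100Nsk},\qquad M=1+\frac{s2^{qk}}{\gamma^2},\qquad \beta=\frac{\rho\sigma\delta^{k+1}}{100N^2sM},\qquad \eta=\frac{\beta\tau}{4s},$$
$$\kappa=\frac{\rho\sigma\eta^2}{100NM},\qquad \zeta=\frac\kappa{100},\qquad K=\left\lceil\frac1\delta\ln\frac s\zeta\right\rceil,\qquad \alpha=\frac{\rho\sigma\delta^{K+d}}{100Ns^22^{qd}}.$$
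For fixed $\delta$, both $k$ and $K$ are logarithmic in the parameters of Theorem 3. Also $q\le1/\delta$ and $d\le\log_2|\mathbb D|$. Hence $M$, $2^{qd}$, $\delta^{-(K+d)}$ and the reciprocals of the small parameters are all polynomially bounded. Since $\sigma\le1$, we also have
$$K\ge k,\qquad \beta\le\gamma,\qquad \beta\le\rho/(Ns),\qquad \zeta\le\beta\tau/400.\tag{4}$$

The learner's candidates will depend on the fresh values. To take union bounds over them, we place them in a larger family that does not. Let $\mathcal F_t$ consist of the term with no literals, and all terms $C$ with $|C|\le k$ and
$$\sum_{\ell\text{ fresh}}\bigl|\nu_t[\mathbf 1_\ell\chi_C]\bigr|\ge\gamma.$$
This family is determined by $\mathcal G_t$. It contains every term with $|C|\le k$ and $|S_t(C)|\ge\gamma$, because $0\le\theta_\ell\le1$. By Cauchy–Schwarz and Lemma 8 applied to each $W_t\mathbf 1_\ell$,
$$\sum_{|C|\le k}\Bigl(\sum_{\ell\text{ fresh}}\bigl|\nu_t[\mathbf 1_\ell\chi_C]\bigr|\Bigr)^2\le s2^{qk}\sum_\ell\nu_t(\ell)\le s2^{qk}.$$
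Thus $|\mathcal F_t|\le M$.

**Lemma 10.** With probability at least $1-\rho/2$ over the leaf distributions and thresholds, the following hold at every time $t$.

1. For each visible leaf $\ell$, order the literals of $C_t(\ell)$ by site. Every nonempty initial segment $C$ satisfies $|S_t(C)|\ge3\gamma$.
2. If $C\in\mathcal F_t$ and two different fresh leaves each have $\nu_t$-mass at least $\eta$ inside $C$, then $|R_t(C,z)|\ge3\kappa$ for some literal $z$.
3. Let $\ell$ be visible, $C\in\mathcal F_t$ and $u\le b_\ell$. Then $|m_u(C|_u)-\theta_\ell|\ge3\beta$, unless $u=b_\ell$ and $C|_u\subseteq C_u(\ell)$.
4. Suppose that $1\le t\le L$, that $\ell$ is live at time $t-1$, and that $|C_{t-1}(\ell)|\le K$. Let $B$ be a term at time $t$ obtained from $C_{t-1}(\ell)$ by adding zero or more literals at lag $t$. Then $|m_t(B)-\theta_\ell|\ge3\alpha$, unless every prefix in $B$ reaches $\ell$.
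5. Every leaf satisfies $|\nu_t(\ell)-\tau_t|>\zeta$.

*Proof.* We repeatedly use the following fact. If $\theta$ has density at most $1/\sigma$, then for fixed $a\ne0$ and $c$,
$$\Pr(|a\theta+c|<3w)\le\frac{6w}{\sigma|a|}.\tag{5}$$
In parts 1–3, we condition on $\mathcal G_t$, select a fresh leaf $\ell$ using only that history, and condition on all other leaf distributions. Lemma 9 then permits (5) with $\theta=\theta_\ell$.

*Part 1.* The score is affine in $\theta_\ell$. By (2), its coefficient is $\nu_t[\mathbf 1_\ell\chi_C]\ge\tau\delta^k/2$. There are at most $Nsk$ cases, so the total failure probability is at most $0.12\rho$.

*Part 2.* Choose two such leaves $\ell,\ell'$. Both are live, so the split at their lowest common ancestor gives a literal $z$ that holds on $\ell$ and fails on $\ell'$. The expression $R_t(C,z)$ is affine in $\theta_\ell$, with coefficient
$$\pi_t(C\cap\bar z)\,\nu_t(C\cap\ell)\ge\eta^2.$$
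There are at most $NM$ cases, giving failure probability at most $0.06\rho$.

*Part 3.* Put $B=C|_u$. By Lemma 7(b), $\mu_u$ does not depend on $P_\ell$. So $m_u(B)-\theta_\ell$ is affine in $\theta_\ell$, with coefficient $\mu_u(\ell\mid B)-1$. For $u<b_\ell$ this equals $-1$.

Suppose that $u=b_\ell$ and $B\not\subseteq C_u(\ell)$. At some site, $B$ allows a symbol that $C_u(\ell)$ forbids. Fixing that symbol gives a term inside $B$, disjoint from $\ell$, with at most $k+1$ literals. By (1), the coefficient has absolute value at least $\delta^{k+1}$. There are at most $N^2sM$ cases, giving failure probability at most $0.06\rho$.

*Part 4.* Here the terms $B$ depend only on the fixed tree. Condition on the distributions of all leaves born before $t$. This fixes $\mu_t$ and $\theta_\ell$.

If some prefix in $B$ misses $\ell$, fix its token at lag $t$. By Lemma 7(c), this gives a term inside $B$, with at most $K+d$ literals, that is covered by leaves born at time $t$. One of them, say $\ell'$, has $\mu_t(\ell'\mid B)\ge\delta^{K+d}/s$. Condition on all leaf distributions other than $P_{\ell'}$, and apply (5) to $\theta_{\ell'}$. There are at most $Ns2^{qd}$ cases, giving failure probability at most $0.06\rho$.

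*Part 5.* Given $\mathcal G_t$, the masses are fixed and $\tau_t$ is uniform on an interval of length $\tau$. The total failure probability is at most $2Ns\zeta/\tau\le0.01\rho$, by (4).

These five bounds sum to less than $\rho/2$. ∎

### A.4 The Algorithm

*Proof of Theorem 3.* Assume the conclusions of Lemma 10. We estimate each expectation from a new batch of documents. An occurrence of $f(x)$ is replaced by the indicator that the next token lies in $\mathbb D_0$, whose conditional mean is $f(x)$. For now, assume that every estimate has the accuracy requested below. Hats denote estimates.

By (1), for any term $B$ with at most $K+d$ literals, polynomially many documents suffice to estimate $m_u(B)$ within $\min(\alpha,\beta)/2$. We always use this accuracy.

**Following a leaf.** Suppose that we know $C=C_{u-1}(\ell)$ exactly and that $|C|\le K$. If $u>L$, the term at time $u$ has the same literals. Otherwise, consider each of the at most $2^{qd}$ terms $B$ obtained by adding literals at lag $u$, and test whether
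$$|\widehat m_u(B)-\widehat m_{u-1}(C)|\le\alpha.$$
Since $m_{u-1}(C)=\theta_\ell$, Lemma 10(4) shows that $B$ passes exactly when all its prefixes reach $\ell$. If $\ell$ is live at time $u$, then $C_u(\ell)$ is among these terms and is the largest one that passes. If it is not live, none passes.

We repeat this step, stopping if the leaf ceases to be live or its term has more than $K$ literals. By Lemma 7(a), a leaf never becomes live again, and its term never loses literals. Thus at any later time $t$ we either obtain $C_t(\ell)$ exactly, or know that
$$\mu_t(\ell)\le(1-\delta)^K\le\zeta/s.\tag{6}$$

**The invariant.** The algorithm has stages $t=0,\dots,N-1$. Before stage $t$, it knows each $\mathcal H_u$ with $u<t$ exactly. This means that for each $\ell\in\mathcal H_u$ it knows $C_u(\ell)$ and the pair $(b_\ell,C_{b_\ell}(\ell))$. That pair serves as the leaf's name, since different leaves have different pairs.

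The invariant lets us evaluate $W_t$ exactly on any document. It also lets us estimate the conditional symbol probabilities of each $\ell\in\mathcal H_u$ to any inverse-polynomial accuracy. Indeed, the conditioning event consists of $C_u(\ell)$ and some initial symbols of the next token, so it has probability at least $\delta^{k+d}$.

Stage $t$ has five steps.

**Step 1: Remove the used leaves.** Follow every used leaf to time $t$. By (6), those whose terms are not obtained have total mass at most $\zeta$. We approximate $\pi_t$ by keeping the prefixes that have $W_t=1$ and satisfy none of the obtained terms.

On these prefixes, we know which heavy leaf generated each earlier token. Estimating each conditional probability in $\chi_C$ within $\zeta/k$, by a number in $[0,1]$, gives $\chi_C$ within $\zeta$ whenever $|C|\le k$. Allow a further sampling error of $\zeta$. We can then estimate $S_t(C)$ within $3\zeta$, and likewise $\pi_t(B)$ and $\pi_t[f\mathbf 1_B]$ for any conjunction $B$. Consequently, we can estimate $R_t(C,z)$ within $12\zeta<\kappa$.

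**Step 2: Grow candidates.** Start a list $\mathcal L_t$ with the term that has no literals. For each listed term with fewer than $k$ literals, try adding each literal at a new site. Insert the resulting term $C$ if it is not yet listed and $|\widehat S_t(C)|\ge2\gamma$. Continue until every listed term has been processed.

Since $3\zeta\le\gamma$, every inserted term has $|S_t(C)|\ge\gamma$. Hence $\mathcal L_t\subseteq\mathcal F_t$, and the step makes at most $MLd2^q$ estimates. By Lemma 10(1), the list contains $C_t(\ell)$ for every visible leaf $\ell$.

**Step 3: Extract leaf values.** Accept $C\in\mathcal L_t$ if
$$\widehat\pi_t(C)\ge7\tau/8\qquad\text{and}\qquad|\widehat R_t(C,z)|\le\kappa\quad\text{for every literal }z.$$
For an accepted term, put $\widehat v(C)=\widehat\pi_t[f\mathbf 1_C]/\widehat\pi_t(C)$.

An accepted term has $\pi_t(C)\ge3\tau/4$ and $|R_t(C,z)|<3\kappa$ for all $z$. By Lemma 10(2), at most one fresh leaf has mass at least $\eta$ inside it. The other fresh leaves contribute at most $s\eta=\beta\tau/4$. Therefore one fresh leaf $\ell(C)$ has mass at least $\tau/2$ inside $C$. This leaf is visible, and
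$$\left|\frac{\pi_t[f\mathbf 1_C]}{\pi_t(C)}-\theta_{\ell(C)}\right|\le\frac{\beta\tau/4}{3\tau/4}=\frac\beta3.$$
The error in estimating this ratio is at most $6\zeta/(7\tau/8)\le\beta/6$. Hence
$$|\widehat v(C)-\theta_{\ell(C)}|\le\beta/2.\tag{7}$$

Conversely, let $\ell\in\mathcal H_t$ be fresh. Its term is listed and has mass at least $\tau$. Since $f$ is constant on this term, $R_t(C_t(\ell),z)=0$ for all $z$. The term is therefore accepted, and its associated leaf is $\ell$.

**Step 4: Identify the leaves at birth.** Fix an accepted term $C$, and write $\ell=\ell(C)$. Consider all pairs $(u,B)$ with $u\le t$ and $B=C'|_u$ for some $C'\in\mathcal L_t$. Keep those satisfying
$$|\widehat m_u(B)-\widehat v(C)|\le\beta.$$

Since $\ell$ is visible, $C_t(\ell)$ is listed. By Lemma 7(a) and (7), the pair $(b_\ell,C_{b_\ell}(\ell))$ is kept. Every kept pair satisfies $|m_u(B)-\theta_\ell|\le2\beta$. By Lemma 10(3), no kept pair has $u<b_\ell$, and every kept pair with $u=b_\ell$ has $B\subseteq C_{b_\ell}(\ell)$.

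Choosing the smallest $u$, and then the largest $B$ under inclusion, therefore gives exactly the name of $\ell$. Follow the leaf from its birth to time $t$. Its terms during this period have at most $k\le K$ literals, so we obtain $C_t(\ell)$.

**Step 5: Determine the heavy leaves.** We now know the name and term of every leaf in $\mathcal H_t$. The fresh ones were found in Step 4. The used ones were obtained in Step 1, since a heavy leaf cannot satisfy (6).

For each leaf whose term was obtained in either step, estimate
$$\nu_t(\ell)=\mathbb E_{\mu_t}\bigl[W_t\mathbf 1_{C_t(\ell)}\bigr]$$
within $\zeta$, and compare the estimate with $\tau_t$. By Lemma 10(5), every comparison is correct. This determines $\mathcal H_t$ and restores the invariant.

**Building the tree.** After the last stage, consider the leaves that were heavy at least once. For each, we have an explicit description of the set of prefixes
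$$X_\ell=\bigcup_{t:\,\ell\in\mathcal H_t}C_t(\ell).$$
Given a group of at least two such leaves, search for a split that is constant on each of their sets $X_\ell$ and takes both values on the group. One exists, namely the split at their lowest common ancestor in $\mathcal T$. A split is easy to check, because each term specifies the possible symbols at every site. There are at most $Ld2^{q+1}$ splits, and the search may be restricted to any known family containing those of $\mathcal T$.

Divide the group with this split and recurse. The result is a tree with at most $s$ leaves that sends each $X_\ell$ to its own leaf. Label that leaf with an estimate $\widehat P_\ell$ satisfying
$$d_{\mathrm{TV}}(\widehat P_\ell,P_\ell)\le\varepsilon/(2N).\tag{8}$$

**Accuracy.** Couple the true and learned models token by token. Suppose that their prefixes agree at time $t$ and that the true prefix reaches a leaf of $\mathcal H_t$. By (8), the next tokens can be made to differ with probability at most $\varepsilon/(2N)$. By (3), the true document ever reaches a leaf that is not heavy with probability at most $\varepsilon/2$. The two documents therefore differ with probability at most $\varepsilon$.

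**Resources.** On a successful run, every list has size at most $M$. The total number of estimates is thus bounded by a known polynomial $Q$. Each estimate is either the expectation of a bounded function, to inverse-polynomial accuracy, or a probability conditioned on an event of mass at least $\delta^{K+d}$. The latter reduces to two expectations of the former kind.

By Hoeffding's inequality, polynomially many new documents make each estimate fail with probability at most $\rho/(2Q)$, conditionally on the preceding run. The algorithm aborts if it exceeds its time bound or if a required search fails. Together with Lemma 10, this gives total failure probability at most $\rho$. ∎

*Proof of Corollary 4.* Run the algorithm with accuracy $\varepsilon'=\min(\varepsilon,\delta^D)$. A leaf that is live at time $t$ has a term with at most $D$ literals, so its $\mu_t$-mass is at least $\delta^D$. If it were not heavy, every document reaching it at time $t$ would have $W_N=0$. This contradicts (3).

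Thus every live leaf is heavy, and $X_\ell$ contains every prefix of length less than $N$ that reaches $\ell$. Every possible window is the window of a prefix of length at most $L<N$. The learned and true trees therefore induce the same partition of all prefixes, and (8) gives the required accuracy on each of them. ∎
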